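# Optimal Composition for Typical Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassily and Freund introduced typical stability to control generalization error in the adaptive analysis of correlated data, and proved that it composes adaptively. We determine exactly how it composes. For arbitrary component parameters $(\eta_i,\tau_i,\nu_i)$ and any target $(\eta^*,\tau^*)$, the smallest valid $\nu^*$ is the value of an explicit linear program over stopping rules. The same value is optimal for perfect generalization.

We also study the problem that motivated the notion: answering adaptively chosen concentrated queries. For every concentration function, one integral gives the number of answerable queries, up to constant factors in this number and in the accuracy. A bounded-noise mechanism attains the bound, and the impossibility result holds for all mechanisms. For $k$ adaptive $\sigma$-subgaussian queries, the optimal error is $\Theta(\sigma\sqrt{k/\log k})$.

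## 1 Introduction

An algorithm is $(\eta,\tau,\nu)$-typically stable [BF16] if, outside a set of datasets of probability $\nu$, its output is $(\eta,\tau)$-indistinguishable from that of an oracle that sees only the data distribution. The samples may be dependent. For i.i.d. samples, the notion is known as perfect generalization [CLNRW16]. Adaptive composition is harder here than in differential privacy, because earlier outputs can help an adversary choose an algorithm for which the actual dataset is atypical.

**Known Composition Bounds.** The main result of Bassily and Freund [BF16, Theorems 4.2 and 4.8] bounds the parameters $(\eta^*,\tau^*,\nu^*)$ of a $k$-fold composition. Their $\eta^*$ is at least three times the advanced composition bound of differential privacy with slack $\tau'$. When $\eta^*=O(1)$, their other parameters are
$$\tau^*=\nu^*=O\Big(\sqrt{k\,(\tau'/\eta+\tau/\eta^2+\nu/\eta)}\Big).$$
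Banihashem et al. [BBEGH26] repaired a subtlety in the adaptive argument and extended it to perfectly generalizing algorithms with unequal parameters. For $\nu_i=\tau_i$ and $\eta^*=O(1)$, they obtain $\tau^*=\nu^*=O\big(\sqrt{(k\tau'+\sum_i\tau_i/\eta_i)/\eta^*}\big)$.

**An Exact Composition Theorem.** Theorem 3.1 identifies the smallest valid $\nu^*$, which we call $\Lambda$. Let $\delta$ be the optimal additive parameter at level $\eta^*$ for composing $(\eta_i,\tau_i)$-differentially private algorithms. Then, for $\tau^*>\delta$,
$$\min\Big\{1,\ \frac{(1-\delta)\sum_i\nu_i}{\tau^*-\delta}\Big\}\ \le\ \Lambda\ \le\ \frac{e^{\eta^*}\sum_i\nu_i}{\tau^*-\delta}.\tag{1}$$
Thus the factor three disappears, and both of the bounds above improve to
$$\tau'+\sum_i\tau_i+O\Big(\sqrt{\textstyle\sum_i\nu_i}\Big).$$
The remaining square root is necessary, since every nontrivial guarantee has $\tau^*\nu^*\ge\sum_i\nu_i$.

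**Applications in Adaptive Data Analysis.** A query is $\gamma$-concentrated if it deviates from its mean by more than $r$ with probability at most $e^{-\gamma(r)}$. Theorems 4.1 and 5.1 characterize, for every $\gamma$, how many such queries can be answered adaptively. Two cases allow a direct comparison with earlier work.

For $\sigma$-subgaussian queries, [BF16, Theorem 6.1] gives error $O(\sigma\sqrt k\log^2k)$. The later methods of Kontorovich, Sadigurschi and Stemmer [KSS22] and of Rapoport, Cohen and Stemmer [RCS25] do not go below order $\sigma\sqrt k$. We show that the optimal error is $\Theta(\sigma\sqrt{k/\log k})$. With $\sigma=n^{-1/2}$ and constant accuracy, this means $\Theta(n\log n)$ queries.

For $[0,1]$-valued queries that deviate by $\varepsilon$ with probability at most $p$, [RCS25] answer order $\min\{1/p,\ \varepsilon^{-2}/\ln^2(1/\varepsilon)\}$ queries. They also give an attack with order $\min\{1/p,\ \varepsilon^{-2}\ln(1/(\varepsilon p))\}$ queries. It applies to a restricted class of mechanisms, such as those that add noise to the empirical value. We show that the optimum over all mechanisms is $\Theta(\varepsilon^{-2}\ln(1+\varepsilon^2/p))$. Their linear barrier assumes concentration at a single scale, so it is consistent with the $n\log n$ bound.

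**Other Related Work.** We use the reduction to randomized response of Kairouz, Oh and Viswanath [KOV15] (see also [MV16]). Measuring atypical events under the oracle's law comes from [BF16]. Cutting the interaction at its first atypical round appears, for Laplace noise, in the hybrid argument of [RCS25]. We add the optimization over stopping rules and a construction that matches it against every oracle.

Bounded noise was used to control worst-case error by Dagan and Kur [DK22]. Our attack uses fingerprinting and one-time pads as in [HU14, SU15], and correlation scores as in [NSSSU18, RCS25]. Its new feature is that the queries grow in amplitude as the set of candidate datasets shrinks. For jointly Gaussian queries, the root mean squared error rate is $\sigma k^{1/4}$ [RZ16, WLF16]. Our results show that, for the maximum error, subgaussian tails alone give nothing close to this rate.

**Notation.** A dataset $\mathbf X\in\mathcal X^n$ is drawn from $\mathbf P$, which need not be a product distribution. A superscript $i$ on a sequence denotes its prefix ending at index $i$. We identify a randomized output with its law. All spaces are standard Borel, and algorithms and oracles depend measurably on their inputs and on the history.

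## 2 Definitions

### 2.1 Typical Stability

For laws $U,V$, write $U\approx_{\eta,\tau}V$ if $U(O)\le e^\eta V(O)+\tau$ and $V(O)\le e^\eta U(O)+\tau$ for all events $O$.

**Definition 2.1** ([BF16]). An algorithm $\mathcal A$ is *$(\eta,\tau,\nu)$-typically stable* with respect to a family $\mathcal P$ if every $\mathbf P\in\mathcal P$ has a law $\mathcal W$, its *oracle*, such that
$$\mathbf P\{\mathbf x:\mathcal A(\mathbf x)\not\approx_{\eta,\tau}\mathcal W\}\le\nu .$$
Datasets in this set are *atypical*. Perfect generalization is the case where $\mathcal P$ consists of all i.i.d. distributions.

### 2.2 Queries

**Definition 2.2.** Let $\gamma:(0,\infty)\to[0,\infty)$ be nondecreasing. An integrable query $q:\mathcal X^n\to\mathbb R$ with mean $\mu_q$ under $\mathbf P$ is *$\gamma$-concentrated* if $\mathbf P(|q-\mu_q|>r)\le e^{-\gamma(r)}$ for all $r>0$.

In [BF16] this inequality is strict. Our theorems hold under either convention.

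A *mechanism* holds $\mathbf X\sim\mathbf P$ but is not told $\mathbf P$. In round $i$, it receives the full description of a query $q_i$ and returns an answer $a_i$. The *analyst* knows $\mathbf P$, may be randomized, and must submit a $\gamma$-concentrated query after every history.

**Definition 2.3.** A mechanism is *$(\alpha,\beta)$-accurate for $k$ queries* if $\Pr[\max_{i\le k}|a_i-\mu_{q_i}|\ge\alpha]\le\beta$ for every $\mathbf P$ and every analyst.

## 3 Adaptive Composition of Typically Stable Algorithms

Fix $\eta_i\ge0$, $\tau_i\in[0,1)$ and $\nu_i\in(0,1)$ for $i\in[k]$. The adversary first draws coins $z_0$, independently of the data. In round $i$, it chooses an algorithm $\mathcal A_i(\cdot,\mathbf z^{i-1})$ and receives $z_i\sim\mathcal A_i(\mathbf x,\mathbf z^{i-1})$. For every history $\mathbf z^{i-1}=(z_0,\dots,z_{i-1})$, the chosen algorithm must be $(\eta_i,\tau_i,\nu_i)$-typically stable with respect to $\mathcal P$. The composition $\mathcal M(\mathbf x)$ outputs $\mathbf z^k$. Remark 3.6 treats adversaries without coins.

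### 3.1 The exact composition theorem

Fix $\eta^*\ge0$ and $\tau^*\in[0,1)$. On $\Sigma=\{\top,+,-,\bot\}$, define the randomized response law
$$R_i(\top)=\tau_i,\qquad R_i(+)=\frac{(1-\tau_i)e^{\eta_i}}{1+e^{\eta_i}},\qquad R_i(-)=\frac{1-\tau_i}{1+e^{\eta_i}},\qquad R_i(\bot)=0 .$$
Obtain $S_i$ from $R_i$ by exchanging $\top$ with $\bot$ and $+$ with $-$. Then $R_i\approx_{\eta_i,\tau_i}S_i$. For a string $\pi$ of length at most $k$, put $R(\pi)=\prod_iR_i(\pi_i)$ and $S(\pi)=\prod_iS_i(\pi_i)$.

A *stopping rule* is a function $t:\bigcup_{i=0}^{k-1}\{\pm\}^i\to[0,1]$ such that
$$m_t(\pi):=1-\sum_{i=0}^{k-1}t(\pi^i)\ge0\qquad\text{for all }\pi\in\{\pm\}^k .$$
Here $t(\pi^{i-1})$ is the probability of stopping at the start of round $i$ along $\pi$, and $m_t(\pi)$ is the probability of never stopping. Define the following affine functions of $t$:
$$c_i(t)=\sum_{\pi\in\{\pm\}^{i-1}}S(\pi)\,t(\pi),$$
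$$D_1(t)=1-\sum_{\pi\in\{\pm\}^k}m_t(\pi)\min\{R(\pi),e^{\eta^*}S(\pi)\},$$
$$D_2(t)=1-\sum_{\pi\in\{\pm\}^k}m_t(\pi)\min\{S(\pi),e^{\eta^*}R(\pi)\}.$$
The rule $t^\circ$ that always stops in round 1 has $D_1(t^\circ)=D_2(t^\circ)=1$.

Let $\Lambda$ be the maximum of $\lambda_1+\lambda_2$ over numbers $\lambda_1,\lambda_2\ge0$ and stopping rules $t_1,t_2$ satisfying
$$\lambda_1+\lambda_2\le1,\qquad D_b(t_b)\ge\tau^*\ \ (b=1,2),\qquad \lambda_1c_i(t_1)+\lambda_2c_i(t_2)\le\nu_i\ \ (i\in[k]).\tag{2}$$
This is a linear program in the variables $\lambda_b$ and $\lambda_bt_b(\pi)$.

**Theorem 3.1 (Optimal Adaptive Composition).**

1. *For every family $\mathcal P$ and every adversary, $\mathcal M$ is $(\eta^*,\tau^*,\Lambda)$-typically stable with respect to $\mathcal P$.*
2. *Let $\nu^*<\Lambda$, let $n$ be sufficiently large, and let $\mathcal P$ consist of all i.i.d. distributions on $[0,1]^n$. Then there is an adversary for which $\mathcal M$ is not $(\eta^*,\tau^*,\nu^*)$-typically stable with respect to $\mathcal P$.*

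The idea of the proof is as follows. For a fixed dataset, the interaction is a post-processing of randomized response until that dataset first becomes atypical. This time defines a stopping rule. Under the oracle's law the history is independent of the data, so the average of $c_i$ over datasets is at most $\nu_i$. The adversary divides this budget between datasets that violate the first indistinguishability inequality and datasets that violate the second. To attain the bound, we run many independent copies of the optimal rules and let the dataset influence just one of them.

### 3.2 Proof of Theorem 3.1

For laws $U,V$, let
$$\Delta(U,V)=\max_O\big(U(O)-e^{\eta^*}V(O)\big)=1-\int\min\{dU,e^{\eta^*}dV\}.$$
Thus $U\approx_{\eta^*,\tau^*}V$ exactly when $\Delta(U,V)\le\tau^*$ and $\Delta(V,U)\le\tau^*$. We use the following known reduction.

**Lemma 3.2** ([KOV15]; see [MV16, Ste22]). *If $U\approx_{\eta_i,\tau_i}V$, there is a randomized map on $\Sigma$ that sends $R_i$ to $U$ and $S_i$ to $V$.*

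The map is built explicitly from the densities of $U$ and $V$, so it is measurable in any parameters on which they depend.

Fix $\mathbf P\in\mathcal P$. Let $\mathcal W_i(\mathbf z^{i-1})$ and $B_i(\mathbf z^{i-1})$ be the oracle and the atypical set of $\mathcal A_i(\cdot,\mathbf z^{i-1})$. Generate $\tilde{\mathbf Z}^k$ by drawing the adversary's coins and then drawing $\tilde Z_i\sim\mathcal W_i(\tilde{\mathbf Z}^{i-1})$ for each $i$. Call its law $\mathcal W$. Since $\tilde{\mathbf Z}^k$ does not depend on the data, Fubini's theorem gives
$$\mathbb E\,p_i(\mathbf X)\le\nu_i,\qquad\text{where }p_i(\mathbf x)=\Pr[\mathbf x\in B_i(\tilde{\mathbf Z}^{i-1})].\tag{3}$$

**Lemma 3.3.** *For each $\mathbf x$ there is a stopping rule $t_{\mathbf x}$ with*
$$c_i(t_{\mathbf x})\le p_i(\mathbf x),\qquad\Delta(\mathcal M(\mathbf x),\mathcal W)\le D_1(t_{\mathbf x}),\qquad\Delta(\mathcal W,\mathcal M(\mathbf x))\le D_2(t_{\mathbf x}).$$

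*Proof.* Consider the following procedure with input $\pi\in\Sigma^k$. It first draws $z_0$. In round $i$, it stops if $\mathbf x\in B_i(\mathbf z^{i-1})$. Otherwise it produces $z_i$ by applying to $\pi_i$ the map of Lemma 3.2 for the pair $\mathcal A_i(\mathbf x,\mathbf z^{i-1}),\mathcal W_i(\mathbf z^{i-1})$. Until it stops, the procedure generates the real interaction if $\pi\sim R$, and the oracle interaction if $\pi\sim S$.

The probability of stopping in round $i$ depends only on $\pi^{i-1}$. For sign strings, call it $t_{\mathbf x}(\pi^{i-1})$. This is a stopping rule, and taking $\pi\sim S$ gives $c_i(t_{\mathbf x})\le p_i(\mathbf x)$.

Let $h(\pi,O)$ be the probability that the procedure never stops and produces a transcript in $O$. For $\pi\in\{\pm\}^k$ we have $h(\pi,O)+h(\pi,O^c)=m_{t_{\mathbf x}}(\pi)$. Hence, for every $O$,
$$\mathcal M(\mathbf x)(O^c)+e^{\eta^*}\mathcal W(O)\ \ge\sum_{\pi\in\{\pm\}^k}\Big(R(\pi)h(\pi,O^c)+e^{\eta^*}S(\pi)h(\pi,O)\Big)\ \ge\ 1-D_1(t_{\mathbf x}).$$
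This is the first bound on $\Delta$. Exchanging the two interactions gives the second. ∎

**Proof of part 1.** Let $F_1=\{\mathbf x:D_1(t_{\mathbf x})>\tau^*\}$ and $F_2=\{\mathbf x\notin F_1:D_2(t_{\mathbf x})>\tau^*\}$. Set $\lambda_b=\mathbf P(F_b)$ and $t_b=\mathbb E[t_{\mathbf X}\mid F_b]$, with $t_b=t^\circ$ if $\lambda_b=0$.

Stopping rules form a convex set, and $c_i$ and $D_b$ are affine. By (3) and Lemma 3.3, these choices satisfy (2). Hence $\mathbf P(F_1\cup F_2)\le\Lambda$. Outside $F_1\cup F_2$, Lemma 3.3 gives $\mathcal M(\mathbf x)\approx_{\eta^*,\tau^*}\mathcal W$. ∎

**The construction for part 2.** Start from an optimum of (2). Shrink the $\lambda_b$ slightly, and then mix each $t_b$ with a sufficiently small amount of $t^\circ$. This gives
$$\nu^*<\lambda_1+\lambda_2\le1,\qquad D_b(t_b)>\tau^*,\qquad\lambda_1c_i(t_1)+\lambda_2c_i(t_2)<\nu_i.\tag{4}$$
These quantities stay fixed as $n\to\infty$.

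The *label* $\ell(\mathbf x)\in[n]$ of a dataset is the position of its unique largest entry. If the maximum is tied, put $\ell(\mathbf x)=0$. By symmetry, each label in $[n]$ has probability at most $1/n$ under every i.i.d. distribution. It has probability exactly $1/n$ under the uniform distribution. Choose disjoint sets $I_1,I_2\subseteq[n]$ with $|I_b|=\lfloor\lambda_bn\rfloor$.

The adversary's coins are independent uniform variables $U_1,\dots,U_n\in[0,1)$. Round $i$ outputs a vector $(z_{i,j})_{j\in[n]}\in\Sigma^n$. We call $(U_j,z_{1,j},\dots,z_{k,j})$ *column $j$*. A label $j\in I_b$ is *due* in round $i$ if $\pi=(z_{1,j},\dots,z_{i-1,j})$ is a sign string and
$$\sum_{l=0}^{i-2}t_b(\pi^l)\le U_j<\sum_{l=0}^{i-1}t_b(\pi^l).$$
Let $J_i$ be the set of due labels, subject to a cap: if more than $\nu_in$ labels are due, put $J_i=\emptyset$. The algorithm $\mathcal A_i$ draws its coordinates independently:

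- If $j\ne\ell(\mathbf x)$, then $z_{i,j}\sim S_i$.
- If $j=\ell(\mathbf x)\notin J_i$, then $z_{i,j}\sim R_i$.
- If $j=\ell(\mathbf x)\in J_i$, then $z_{i,j}=\top$.

With oracle $S_i^{\otimes n}$, only datasets with label in $J_i$ can be atypical. So, after every history, $\mathcal A_i$ is $(\eta_i,\tau_i,\nu_i)$-typically stable with respect to all i.i.d. distributions.

Write $\mathcal M_j$ for the law of the transcript on a dataset with label $j$.

**Lemma 3.4.** *Uniformly in $j$, the law $\mathcal M_j$ is within total variation distance $o(1)$ of a law with independent columns. In that law, column $j'\in I_b$ has a distribution $\mathsf R_b$ if $j'=j$, and a distribution $\mathsf S_b$ otherwise. These distributions do not depend on $n$, and*
$$\Delta(\mathsf R_1,\mathsf S_1)=D_1(t_1),\qquad\Delta(\mathsf S_2,\mathsf R_2)=D_2(t_2).$$

*Proof.* Remove the cap. The columns then evolve independently, which defines $\mathsf R_b$ and $\mathsf S_b$. Each $j'\in I_b\setminus\{j\}$ is due in round $i$ with probability $c_i(t_b)$. By (4) and Chebyshev's inequality, the cap would be exceeded in some round with probability $o(1)$. This proves the first assertion.

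A column drawn from $\mathsf S_b$ never contains $\top$. A column drawn from $\mathsf R_b$ never contains $\bot$, and it contains $\top$ if it is ever due. So the two laws overlap only on sign columns that are never due. For each $\pi\in\{\pm\}^k$, the corresponding values of $U$ have measure $m_{t_b}(\pi)$, and there the two densities are $R(\pi)$ and $S(\pi)$. The integral formula for $\Delta$ now gives both identities. ∎

The definition of typical stability allows any oracle for the composition. The next lemma rules them all out.

**Lemma 3.5.** *For large $n$ and every law $V$, each set $G_b=\{j\in I_b:\mathcal M_j\approx_{\eta^*,\tau^*}V\}$ has fewer than $\sqrt n$ elements.*

*Proof.* Suppose $|G_b|\ge\sqrt n$. Let $E_b$ be a set of columns attaining the corresponding value of $\Delta$ in Lemma 3.4. Let $\mathcal T$ be the event that the fraction of $j\in G_b$ whose column lies in $E_b$ is within $n^{-1/8}$ of $\mathsf S_b(E_b)$. Lemma 3.4 and Chebyshev's inequality give $\mathcal M_j(\mathcal T)=1-o(1)$, uniformly in $j$ and $G_b$.

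If $b=1$, put $O_j=\{\text{column }j\in E_1\}\cap\mathcal T$. At every transcript, the average of $\mathbf 1_{O_j}$ over $j\in G_1$ is at most $\mathsf S_1(E_1)+n^{-1/8}$. Averaging the inequalities $\mathcal M_j(O_j)\le e^{\eta^*}V(O_j)+\tau^*$ gives
$$\mathsf R_1(E_1)\le e^{\eta^*}\mathsf S_1(E_1)+\tau^*+o(1).$$

If $b=2$, put $O_j=\{\text{column }j\in E_2\}\cup\mathcal T^c$. At every transcript, the average of $\mathbf 1_{O_j}$ over $j\in G_2$ is at least $\mathsf S_2(E_2)-n^{-1/8}$. Averaging $V(O_j)\le e^{\eta^*}\mathcal M_j(O_j)+\tau^*$ gives
$$\mathsf S_2(E_2)\le e^{\eta^*}\mathsf R_2(E_2)+\tau^*+o(1).$$

In both cases $D_b(t_b)\le\tau^*+o(1)$, with an error term independent of $V$. This contradicts (4). ∎

**Proof of part 2.** Take the uniform distribution on $[0,1]^n$. By Lemma 3.5, the atypical set of every oracle has probability at least $(|I_1|+|I_2|-2\sqrt n)/n$. By (4), this exceeds $\nu^*$ for large $n$. ∎

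**Remark 3.6 (Deterministic adversaries).** For $k\ge2$, the exact threshold against adversaries without coins is $\min\{1,\nu_1+\Lambda'\}$, where $\Lambda'$ is the value of (2) with $\nu_1$ replaced by $0$.

For the upper bound, discard the fixed set $B_1$. Every remaining dataset has $c_1(t_{\mathbf x})=0$, so the same averaging applies. For the lower bound, scale so that $\lambda_1+\lambda_2\le1-\nu_1$, and obtain $D_b(t_b)>\tau^*$ by mixing with the rule that always stops in round 2. Add a third block of $\lfloor\nu_1n\rfloor$ labels that follow $t^\circ$, and treat it like $I_1$. Then $J_1$ is exactly this block, so $\mathcal A_1$ can draw and output the $U_j$ itself.

### 3.3 Explicit bounds

Let $\delta=D_1(0)=D_2(0)$, where $0$ is the rule that never stops. This is the optimal composition bound for differential privacy [KOV15, MV16]. For $\tau'\in(0,1)$, put
$$\bar\eta_j=\frac12\sum_{i\le j}\eta_i^2+\sqrt{2\ln(1/\tau')\sum_{i\le j}\eta_i^2},\qquad\Gamma=\sum_{i=1}^ke^{\bar\eta_{i-1}}\nu_i .$$

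**Corollary 3.7.**

1. *If $\tau^*\le\delta$, then $\Lambda=1$. Otherwise (1) holds.*
2. *If $\eta^*=\bar\eta_k$, then $\delta\le\tau'+\sum_i\tau_i$.*
3. *For every $\nu^*\in(0,1)$, the composition is $\big(\bar\eta_k,\ k\tau'+\sum_i\tau_i+\Gamma/\nu^*,\ \nu^*\big)$-typically stable.*

*Proof.* If $\tau^*\le\delta$, then $t_1=t_2=0$ and $\lambda_1=1$ are feasible. In general, expanding $1-m_t$ and summing over the continuations of each prefix gives
$$D_1(t)-\delta\le\sum_{i=1}^k\sum_{\pi\in\{\pm\}^{i-1}}t(\pi)\min\{R(\pi),e^{\eta^*}S(\pi)\},\qquad D_2(t)-\delta\le\sum_{i=1}^kc_i(t).\tag{5}$$
Both right sides are at most $e^{\eta^*}\sum_ic_i(t)$. So every feasible point of (2) has $(\lambda_1+\lambda_2)(\tau^*-\delta)\le e^{\eta^*}\sum_i\nu_i$. This is the upper bound in (1).

For the lower bound, put $\bar\nu=\sum_i\nu_i$ and $s=(\tau^*-\delta)/(1-\delta)$. Let $t_1$ equal $s\nu_i/\bar\nu$ on $\{\pm\}^{i-1}$. Then $D_1(t_1)=\tau^*$ and $c_i(t_1)\le s\nu_i/\bar\nu$. Hence $\lambda_1=\min\{1,\bar\nu/s\}$, $\lambda_2=0$ and $t_2=t^\circ$ are feasible.

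Next, condition $\pi\sim R$ on being a sign string of length $j$. Then $\ln(R(\pi)/S(\pi))$ is a sum of independent terms $\pm\eta_i$, with means $\eta_i\tanh(\eta_i/2)\le\eta_i^2/2$. Hoeffding's inequality gives
$$R\{\pi\in\{\pm\}^j:R(\pi)>e^{\bar\eta_j}S(\pi)\}\le\tau'.$$
The case $j=k$ proves part 2, since $\top$ appears with probability at most $\sum_i\tau_i$. Using the cases $1\le j<k$ in (5), we obtain
$$D_b(t)\le k\tau'+\sum_i\tau_i+\sum_ie^{\bar\eta_{i-1}}c_i(t)\qquad(b=1,2).$$
For the value of $\tau^*$ in part 3, which we may assume is below 1, feasibility therefore implies $(\lambda_1+\lambda_2)\Gamma/\nu^*\le\Gamma$. ∎

For comparison, take equal parameters with $\tau=0$. Part 3 gives $(\bar\eta_k,\ k\tau'+\sqrt\Gamma,\ \sqrt\Gamma)$. The parameters of [BF16, Theorem 4.2] satisfy $\eta^*\ge3\bar\eta_k$ and $\tau^*=\nu^*\ge5\sqrt{(k\tau'+\Gamma)/\eta}$.

## 4 A Bounded-Noise Algorithm for Answering Concentrated Queries

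Using a composition theorem with one fixed confidence interval ignores most of the function $\gamma$. We therefore analyze query answering directly. We again stop at the first bad round and measure atypical events under an oracle's law, but we now let the confidence interval widen over time.

Fix $\alpha>0$. For $s\ge0$, define
$$v(s)=\int_0^12r\min\{1,e^{s-\gamma(\alpha r)}\}\,dr,\qquad K(\alpha,s)=\int_s^{\gamma(\alpha)}\frac{ds'}{v(s')},$$
with $K(\alpha,s)=0$ if $s\ge\gamma(\alpha)$. The function $v$ is positive, nondecreasing and at most 1. It equals 1 for $s\ge\gamma(\alpha)$, and $v(s+h)\le e^hv(s)$ for $h\ge0$.

To interpret these quantities, suppose the analyst has located the dataset inside a set of probability $e^{-s}$. On that set, a query's deviation, truncated at $\alpha$, can have second moment about $\alpha^2v(s)$. Each answer then increases $s$ by about $v(s)$, and $K$ is the time needed to reach $\gamma(\alpha)$.

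> **Algorithm 1: Bounded noise at scale $\alpha$**
>
> **Input:** a dataset $\mathbf x$ and a query $q$.
>
> 1. Draw a fresh $N$ with density $f(y)=\frac32(1-|y|)_+^2$.
> 2. Return $q(\mathbf x)+\alpha N$.

The algorithm does not need to know $\gamma$.

**Theorem 4.1 (Accuracy of Algorithm 1).** *Let $\beta\in(0,1)$. Algorithm 1 is $(2\alpha,\beta)$-accurate for $k$ adaptive $\gamma$-concentrated queries whenever*
$$k\le\tfrac1{216}\,K\big(\alpha,\,2\ln(128/\beta)\big).$$

We first prove one lemma about the queries and one about the noise.

**Lemma 4.2.** *Let $0\le s\le\gamma(\alpha)$ and $\rho=\inf\{r\in(0,1]:\gamma(\alpha r)\ge s\}$. Then $\rho^2\le v(s)$. If $q$ is $\gamma$-concentrated and $u=(q(\mathbf X)-\mu_q)/\alpha$, then*
$$\mathbb E\big[\min\{u^2,1\}\,\mathbf 1\{|u|>\rho\}\big]\le e^{-s}v(s).$$

*Proof.* We have $v(s)=\rho^2+e^s\int_\rho^12re^{-\gamma(\alpha r)}dr$. Also $\Pr[|u|>\rho]=\lim_{r\downarrow\rho}\Pr[|u|>r]\le e^{-s}$. The expectation equals $\rho^2\Pr[|u|>\rho]+\int_\rho^12r\Pr[|u|>r]\,dr$, which is at most $e^{-s}v(s)$. ∎

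**Lemma 4.3.** *Let $\rho\in[0,1]$, $|u|\le1$ and $w=\max\{|u|,\rho\}$. Put*
$$f_u(y)=f(y-u),\qquad g_\rho(y)=\tfrac32(1+\rho)^{-3}(1+\rho-|y|)_+^2,\qquad E=\{f_u\le9g_\rho\}.$$
*Then $g_\rho$ is a probability density, and $E=\mathbb R$ if $|u|\le\rho$. In all cases, with the convention $0/0=0$,*
$$\int_{E^c}f_u\le16w^2,\qquad\int_E\frac{f_u^2}{g_\rho}\le1+108w^2.$$

*Proof.* The function $g=g_\rho$ is the density of $(1+\rho)N$. If $|u|\le\rho$, then $1-|y-u|\le1+\rho-|y|$, so $f_u\le8g$.

Since $\|(\sqrt f)'\|_2^2=3$, we have $\|\sqrt{f_u}-\sqrt f\|_2\le\sqrt3\,|u|$. Direct integration gives
$$\int\sqrt{fg}=\frac{1+3\rho/2}{(1+\rho)^{3/2}}\ge1-\frac38\rho^2,$$
so $\|\sqrt f-\sqrt g\|_2\le\frac{\sqrt3}2\rho$. Therefore $H:=\|\sqrt{f_u}-\sqrt g\|_2^2\le\frac{27}4w^2$.

On $E^c$ we have $\sqrt{f_u}-\sqrt g\ge\frac23\sqrt{f_u}$. Hence $\int_{E^c}f_u\le\frac94H\le16w^2$. On $E$,
$$\frac{f_u^2}g=\frac{(f_u-g)^2}g+2f_u-g\le16(\sqrt{f_u}-\sqrt g)^2+2f_u-g .$$
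The function $2f_u-g$ has integral 1 and is positive on $E^c$. So the integral over $E$ is at most $1+16H\le1+108w^2$. ∎

**Proof of Theorem 4.1.** Fix the analyst's coins. Put $s_1=2\ln(128/\beta)$ and $s_{i+1}=s_i+216\,v(s_i)$. Since $v$ is nondecreasing, $\int_{s_i}^{s_{i+1}}ds/v(s)\le216$. The assumption on $k$ therefore gives $s_k\le\gamma(\alpha)$. For $i\le k$, let $\rho_i$ be the radius in Lemma 4.2 at level $s_i$. Define
$$u_i=\frac{q_i(\mathbf X)-\mu_{q_i}}\alpha,\qquad Y_i=\frac{a_i-\mu_{q_i}}\alpha,\qquad d_i=\min\{u_i^2,1\}\,\mathbf 1\{|u_i|>\rho_i\}.$$

Call round $i$ *regular* if $|u_i|\le1$ and $f_{u_i}(Y_i)\le9g_{\rho_i}(Y_i)$. Set $\ell_i=f_{u_i}(Y_i)/g_{\rho_i}(Y_i)$ in regular rounds and $\ell_i=0$ otherwise. Let $L_i=\ell_1\cdots\ell_i$, with $L_0=1$. Let $\mathcal G_i$ be the event that every round $j\le i$ is regular and has $L_j\le e^{s_{j+1}/2}$. On $\mathcal G_k$, all errors are almost surely below $2\alpha$. It suffices to show that $\Pr[\mathcal G_k^c]\le\beta$.

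Given $\mathbf X$ and the earlier rounds, $Y_i$ has density $f_{u_i}$. Lemmas 4.2 and 4.3 give
$$\Pr[\text{round }i\text{ is not regular}\mid\mathbf X,Y^{i-1}]\le16d_i,\qquad\mathbb E[\ell_i\mid\mathbf X,Y^{i-1}]\le e^{108(v(s_i)+d_i)}.\tag{6}$$

Consider an oracle experiment in which $\mathbf X\sim\mathbf P$ and the $Y_i\sim g_{\rho_i}$ are independent, and the analyst receives $\mu_{q_i}+\alpha Y_i$. There, $q_i$ is independent of $\mathbf X$, so Lemma 4.2 bounds the mean of $d_i$ by $e^{-s_i}v(s_i)$. On $\mathcal G_{i-1}$, the real law of $(\mathbf X,Y^{i-1})$ has density $L_{i-1}\le e^{s_i/2}$ with respect to its oracle law. Hence, in the real experiment, $A=\sum_{i\le k}d_i\mathbf 1_{\mathcal G_{i-1}}$ satisfies
$$\mathbb EA\le\sum_{i\le k}e^{-s_i/2}v(s_i)\le\frac{109}{108}\sum_{i\le k}\big(e^{-s_i/2}-e^{-s_{i+1}/2}\big)\le\frac{109}{108}e^{-s_1/2}.$$
The middle step uses $1-e^{-108v}\ge108v/109$ for $v\in[0,1]$.

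By (6), the process
$$V_i=L_i\exp\Big(-108\sum_{j\le i}(v(s_j)+d_j)\Big)$$
is a nonnegative supermartingale with $V_0=1$. Note that $108\sum_{j\le i}v(s_j)=(s_{i+1}-s_1)/2$.

Suppose that $\mathcal G_{i-1}$ holds and $\mathcal G_i$ fails. Then round $i$ is not regular, or $A>1/108$, or $V_i>e^{s_1/2-1}$. We bound these three possibilities, over all $i$, by (6), Markov's inequality and the maximal inequality for nonnegative supermartingales, respectively. This gives
$$\Pr[\mathcal G_k^c]\le16\,\mathbb EA+108\,\mathbb EA+e^{1-s_1/2}\le128\,e^{-s_1/2}=\beta.\qquad∎$$

## 5 Applications in Adaptive Data Analysis

The same integral limits every mechanism, including stateful and computationally unbounded ones that inspect the whole query. The proof is in Appendix A.

**Theorem 5.1 (Impossibility for All Mechanisms).** *Fix $\gamma$, $\alpha>0$, $\beta\in(0,1/2]$ and $n\ge1$. Suppose that*
$$k\ge2\cdot10^4\,\Big(K\big(\alpha,\ln\tfrac1{2\beta}\big)+1\Big).$$
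*Then there is a domain $\mathcal X$ on which no mechanism is $(\alpha,\beta)$-accurate for $k$ adaptive $\gamma$-concentrated queries. This holds even if each query is the sample average of a function $\mathcal X\to[-5\alpha,5\alpha]$.*

Fix $\beta\in(0,1/2]$. Let $k^*(\alpha)$ be the largest $k$ for which an $(\alpha,\beta)$-accurate mechanism exists on every domain.

**Corollary 5.2.** *There are constants $c,C>0$, depending only on $\beta$, such that for all $\gamma$ and $\alpha$,*
$$c\,K(\alpha/2,0)-C\ \le\ k^*(\alpha)\ \le\ C\,(K(\alpha,0)+1).$$
*In particular, the following rates hold. In the first three rows $\alpha/\sigma$ is sufficiently large. In the last row $\alpha\ge2\varepsilon$ and $p$ is sufficiently small.*

| Tail bound $e^{-\gamma(r)}$ | Order of $k^*(\alpha)$ |
|---|---|
| $e^{-r^2/(2\sigma^2)}$ | $(\alpha/\sigma)^2\ln(\alpha/\sigma)$ |
| $e^{-r/\sigma}$ | $(\alpha/\sigma)^2$ |
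| $\min\{1,\sigma^2/r^2\}$ | $(\alpha/\sigma)^2/\ln(\alpha/\sigma)$ |
| $1$ for $r<\varepsilon$, and $p$ for $r\ge\varepsilon$ | $(\alpha/\varepsilon)^2\ln\big(1+\varepsilon^2/(\alpha^2p)\big)$ |

*Proof.* The properties of $v$ give
$$K(\alpha,s)+s\ge\int_s^{s+\gamma(\alpha)}\frac{ds'}{v(s')}\ge e^{-s}K(\alpha,0),$$
and clearly $K(\alpha,s)\le K(\alpha,0)$. Theorem 4.1 at scale $\alpha/2$ and Theorem 5.1 now give the first claim. For the table, we compute $v$ on $[0,\gamma(\alpha)]$.

1. With $N=\alpha^2/(2\sigma^2)$, we have $v(s)=(1+s-e^{s-N})/N=\Theta((1+s)/N)$. So $K(\alpha,0)=\Theta(N\ln N)$.
2. With $N=\alpha/\sigma$, we have $v(s)=\Theta((1+s)^2/N^2)$. So $K(\alpha,0)=\Theta(N^2)$.
3. With $N=\alpha^2/\sigma^2$, we have $v(s)=e^s(1+\ln N-s)/N$. So $K(\alpha,0)=\Theta(N/\ln N)$.
4. With $a=\varepsilon^2/\alpha^2$, we have $v(s)=a+(1-a)pe^s$. So $K(\alpha,0)=a^{-1}\ln(1+a(1-p)/p)$.

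In each case, halving $\alpha$ changes $K$ by at most a constant factor, and $K$ is large enough to absorb the additive constants. ∎

Inverting the first row gives the optimal error $\Theta(\sigma\sqrt{k/\log k})$. The same rate holds when subgaussianity is defined through the moment generating function. Indeed, that definition gives the tail $2e^{-r^2/(2\sigma^2)}$, which leaves the order of $K$ unchanged. Conversely, every query in the first row is $O(\sigma)$-subgaussian.

For $\alpha\le1/10$, the queries of Theorem 5.1 can be shifted into $[0,1]$. The last row therefore closes the gap in [RCS25] and removes their restriction on the mechanism. Their definition bounds deviations of *at least* $\varepsilon$, so their class lies between ours for $\varepsilon/2$ and for $\varepsilon$.

## References

[BBEGH26] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.

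[BF16] R. Bassily, Y. Freund. Typical stability. arXiv:1604.03336, 2016.

[CLNRW16] R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. COLT 2016.

[DK22] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.

[HU14] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.

[KOV15] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[KSS22] A. Kontorovich, M. Sadigurschi, U. Stemmer. Adaptive data analysis with correlated observations. ICML 2022.

[MV16] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC 2016.

[NSSSU18] K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. The limits of post-selection generalization. NeurIPS 2018.

[RCS25] E. Rapoport, E. Cohen, U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. NeurIPS 2025; arXiv:2507.13700.

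[RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[Ste22] T. Steinke. Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597, 2022.

[SU15] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.

[WLF16] Y.-X. Wang, J. Lei, S. E. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.

## Appendix A: Proof of Theorem 5.1

Rescale so that $\alpha=1$. Put $s_0=\ln(1/(2\beta))$, $s_j=s_0+2^j-1$ and $K=K(1,s_0)$. Let $J$ be the least index with $s_J\ge\gamma(1)$. The attack has phases $0,\dots,J$. Phase $j<J$ has $T_j=\lceil3456\cdot2^j/v(s_j)\rceil$ rounds, and phase $J$ has five.

By the properties of $v$,
$$\frac1{v(s_0)}\le e\int_{s_0}^{s_0+1}\frac{ds}{v(s)}\le e(K+1),\qquad\frac{2^j}{v(s_j)}\le2\int_{s_{j-1}}^{s_j}\frac{ds}{v(s)}\quad(1\le j<J).$$
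So the number of rounds is at most $3457\,(2K+e(K+1))+5\le k$. Any remaining rounds use the zero query.

**The amplitudes.** Choose an even integer $M=2m\ge\max\{4/v(0),\,2/\beta\}$. For phase $j$, put $h_j(r)=\min\{1,e^{s_j-\gamma(r)}\}$ and
$$b_l=\sup\{r\in(0,1]:h_j(r)\ge l/m\}\qquad(l\in[m]),$$
with $\sup\emptyset=0$. Let $\phi_j:\mathbb Z_M\to[-1,1]$ list the values $\pm b_1,\dots,\pm b_m$.

The value $\xi$ of $\phi_j$ at a uniform point is symmetric. It satisfies $\Pr[|\xi|>r]\le h_j(r)$ for $r>0$, and $\Pr[|\xi|\ge r]\ge h_j(r)-1/m$ for $r\in(0,1]$. Hence
$$v_j:=\mathbb E\xi^2\ge v(s_j)-1/m\ge v(s_j)/2,\qquad T_jv_j\ge1728\cdot2^j\quad(j<J).\tag{7}$$
In phase $J$ we have $\xi=\pm1$.

**The distribution.** Let $\Omega=\mathbb Z_M^{\{0,\dots,k\}}$, $\mathbb T=\mathbb R/10\mathbb Z$ and $\mathcal X=\Omega\times\mathbb T^k$. Draw independent uniform keys $\kappa_i(\omega)\in\mathbb T$ for all $i\in[k]$ and $\omega\in\Omega$. Given the keys, $\mathbf P$ picks $\omega^*\in\Omega$ uniformly and outputs $n$ copies of the record $(\omega^*,\kappa_1(\omega^*),\dots,\kappa_k(\omega^*))$.

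We will show that any mechanism fails with probability greater than $\beta$ on average over the keys. Some fixed choice of keys then gives the required $\mathbf P$.

**The analyst.** The analyst maintains candidate sets $C_j\subseteq\Omega$. The set $C_0$ depends only on the coordinate $\omega_0$ and has density in $[3\beta/2,2\beta)$. Such a set exists because $M\ge2/\beta$.

In round $i$, belonging to phase $j$, the analyst draws $\theta_i\in(-4,4)$ and $\zeta_i\in\mathbb Z_M$ uniformly and independently. It sets
$$\xi_i(\omega)=\phi_j(\omega_i+\zeta_i),\qquad y_i(\omega)=\theta_i+\xi_i(\omega)\mathbf 1\{\omega\in C_j\},\qquad\chi_i(\omega)=y_i(\omega)-\kappa_i(\omega)\in\mathbb T .$$
The query is the sample average of the function that sends a record $(\omega,\kappa)$ to the representative of $\chi_i(\omega)+\kappa_i$ in $[-5,5)$. On the dataset with index $\omega$, its value is $y_i(\omega)$.

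Let $w_i$ be $a_i-\theta_i$ clipped to $[-1,1]$. At the end of phase $j<J$, the analyst sets
$$C_{j+1}=\Big\{\omega\in C_j:\sum_{i\text{ in phase }j}w_i\,\xi_i(\omega)\ge T_jv_j/4\Big\}.$$

**Lemma A.1.** *After every history, $C_j$ has density less than $e^{-s_j}$. Each $q_i$ has mean $\theta_i$ and is $\gamma$-concentrated, with strict inequality.*

*Proof.* Fix the history, and let $\omega$ be uniform. Membership in $C_j$ depends only on $\omega_0$ and the coordinates of earlier phases. It is therefore independent of the variables $\xi_i(\omega)$ of phase $j$, which are mutually independent.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{w_i\xi_i(\omega)/8}\le e^{v_j/64}$. By Markov's inequality and (7), $C_{j+1}$ keeps at most a fraction $e^{-T_jv_j/64}\le e^{-2^j}$ of $C_j$. Since $s_{j+1}-s_j=2^j$, the density bound follows by induction.

By independence and symmetry, $y_i(\omega)$ has mean $\theta_i$. It deviates from $\theta_i$ by more than $r$ with probability at most $\Pr[\omega\in C_j]\,h_j(r)<e^{-\gamma(r)}$. ∎

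**The mechanism's view.** The query $q_i$ is determined by the table $\chi_i$. For $\omega\ne\omega^*$, the key $\kappa_i(\omega)$ is used only in the entry $\chi_i(\omega)$. Replacing all these entries by fresh uniform values therefore preserves the joint law of $\omega^*$, the variables $\theta_i,\zeta_i$, and the answers. We regard these values, together with the keys of $\omega^*$, as coins of the mechanism.

Now condition on the mechanism's coins, on $\omega^*$, and on the rounds before $i$. Suppose that $\omega^*\in C_j$. Then $\theta=\theta_i$ and $\xi=\xi_i(\omega^*)$ are independent and have their original laws. Moreover, $a_i$ is a function of $Y=\theta+\xi$ alone. The next two proofs use this conditioning in each round. Call an answer *accurate* if $|a_i-\theta_i|<1$.

**Lemma A.2.** *Let $j<J$. Given $\omega^*\in C_j$, the probability that all answers of phase $j$ are accurate and $\omega^*\notin C_{j+1}$ is at most $e^{-3\cdot2^j}$.*

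*Proof.* Let $\psi(Y)$ be $a_i-Y$ clipped to $[-2,2]$, and put $G_i=(\psi(Y)+\xi)\,\xi$. If $a_i$ is accurate, then neither $\psi$ nor $w_i$ is clipped, and $G_i=w_i\xi_i(\omega^*)$.

For $c\in[0,1]$, the densities of $\theta+c$ and $\theta-c$ are at $L^1$ distance $c/2$. Since $|\psi|\le2$,
$$\Big|\mathbb E\big[\xi\,\psi(Y)\ \big|\ |\xi|=c\big]\Big|=\frac c2\,\big|\mathbb E\psi(\theta+c)-\mathbb E\psi(\theta-c)\big|\le\frac{c^2}2 .$$
Thus $\mathbb EG_i\ge v_j/2$. Also $|G_i|\le3$ and $\mathbb EG_i^2\le9v_j$. Therefore
$$\mathbb Ee^{-G_i/72}\le1-\frac{v_j}{144}+\frac{v_j}{576}\le e^{-v_j/192}.$$
This holds conditionally in every round of the phase, so
$$\Pr\Big[\sum_{i\text{ in phase }j}G_i<T_jv_j/4\Big]\le e^{T_jv_j/288-T_jv_j/192}=e^{-T_jv_j/576}.$$
The event in the lemma is contained in this one, and (7) finishes the proof. ∎

**Lemma A.3.** *Given $\omega^*\in C_J$, all five answers of phase $J$ are accurate with probability at most $(5/8)^5$.*

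*Proof.* Here $\xi=\pm1$, so $Y\in(-3,3)$ with probability $3/4$. Given such a $Y$, the mean $\theta$ is equally likely to be $Y-1$ or $Y+1$. No answer is accurate for both. So each round fails with conditional probability at least $3/8$. ∎

By Lemmas A.2 and A.3, given $\omega^*\in C_0$, all answers are accurate with probability at most
$$\sum_{j\ge0}e^{-3\cdot2^j}+(5/8)^5<0.15 .$$
By Lemma A.1, the queries are admissible and their true means are the $\theta_i$. The mechanism therefore fails with probability at least $0.85\cdot\frac32\beta>\beta$. This proves Theorem 5.1. ∎
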